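# Finite-Time Sparse Recovery in Discrete Time: Exponential Lower Bounds for Exact Threshold and Signed-Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A locally competitive network with a signed-power nonlinearity can reach the Lasso solution exactly in finite time. We determine the cost of this exactness for clocked networks built from the same components: linear maps, piecewise affine thresholds and signed powers with rational exponents below one. Products and quotients of signals are excluded. Take almost any $M\times N$ dictionary and $1+\log_2N\le s\ll M\ll N$. Suppose a network with $W\ge MN$ arbitrary real parameters is exact, for each support of size $s$, on a set of inputs of positive measure. Then its depth is at least $\frac19\binom Ns^{(1-o(1))MN/W}$, whatever its width. Exponentially wide networks attain this exponent when $W/MN$ tends to an integer. For rational weights we also prove a bound that holds at any depth and for any number of parameters. If a Gaussian dictionary is rounded to about $s\log_2N$ bits, then with high probability the weights of an exact network occupy at least $\binom Ns/(5N)$ bits. All bounds concern exact solution only.

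**Index Terms**—Sparse Recovery, Finite-time Convergence, Discretization, Unrolled Networks, Lower Bounds

## I. INTRODUCTION

Sparse recovery seeks an $s$-sparse vector $x\in\mathbb R^N$ from measurements $y=\Phi x+\varepsilon\in\mathbb R^M$, where $M\le N$. The standard estimate is the Lasso solution

$$x^*(y)\in\arg\min_x\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|x\|_1,\qquad\lambda>0. \tag{1}$$

The Locally Competitive Algorithm (LCA) [2] obtains it as the equilibrium of an analog circuit, whose Euler discretization is iterative soft thresholding (ISTA) [3]. To make the convergence finite in time, Yu, Zheng and Barbot [1] passed the LCA vector field through the signed power $\lceil z\rfloor^\alpha=|z|^\alpha\operatorname{sgn}z$ with $0<\alpha<1$:

$$\tau\dot u=-\lceil u+(\Phi^T\Phi-I)a-\Phi^Ty\rfloor^\alpha,\qquad a=T_\lambda(u). \tag{2}$$

Here $T_\lambda$ is the soft threshold. Fixed-time flows for (1) have followed [4], [5].

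The conclusion of [1] proposes to turn (2) into a faster discrete algorithm. Garg and Baranwal [4] pose the related open problem of converting a bound on time into a bound on iterations. This paper studies how many steps such a conversion needs.

### A. Finite Time and Finitely Many Steps

For $g>0$, the scalar flow $\dot u=-\lceil gu-y\rfloor^\alpha$ reaches $y/g$ in finite time, although the number $1/g$ is stored nowhere. A clocked loop can also be exact if it is tuned: the update $u^+=u-h(gu-y)$ terminates in one step when $h=1/g$. Likewise, $s$ tuned step sizes solve a positive definite system of size $s$.

Problem (1) contains one such system for each of the $\binom Ns$ supports. The question is whether a moderate number of tuned constants can serve all of them. Counting bits cannot decide this, since one real constant carries unlimited information.

### B. Motivations

The failure of one integration rule would leave open that another rule, or a trained network, succeeds. We therefore treat all clocked networks made of the components of (2), with parameters that depend on $\Phi$ in any way. In the regime stated in the abstract, the number of parameters $W$ and the depth $L$ of an exact network satisfy

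$$W\ln(9L)\ \ge\ (1-o(1))\,MN\ln\binom Ns ,$$

and the constant $1$ is optimal. Thus a network with as many parameters as the circuit (2) needs $\binom Ns^{1-o(1)}$ steps, essentially as many as an exhaustive search over supports. This holds even for inputs on which (2) settles in a time independent of the dimensions. To our knowledge, no superpolynomial lower bound was known for this problem.

Section II defines the model and states the main theorems, which are proved in Section III. Section IV discusses earlier work and the limits of the results. Section V treats rational weights, and Section VI concludes.

## II. SPARSE RECOVERY VIA CLOCKED NETWORKS

### A. Preliminaries on the Lasso and the Flow

Write $\phi_j$ for the columns of $\Phi$. For an index set $S$, put $G_S=\Phi_S^T\Phi_S$ and $D_S=\det G_S$. If $D_S\ne0$, put $\Phi_S^+=G_S^{-1}\Phi_S^T$. A minimizer of (1) with support $S$ and signs $\sigma$ then has the nonzero entries

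$$x^{S,\sigma}(y)=\Phi_S^+y-\lambda G_S^{-1}\sigma. \tag{3}$$

Extended by zeros, (3) is a minimizer throughout the cell

$$\sigma_ix_i^{S,\sigma}(y)\ge0\ \ (i\in S),\qquad |\phi_i^T(y-\Phi x^{S,\sigma}(y))|\le\lambda\ \ (i\notin S). \tag{4}$$

If the restricted isometry constant satisfies $\delta_{3s}<1/3$, every support of size $s$ occurs on an open set of inputs. Indeed, [6] gives a vector $v$ with $\Phi_S^Tv=\mathbf 1$ and $|\phi_i^Tv|<1$ off $S$, so (4) is strict at $y=\Phi_S\mathbf 1+\lambda v$.

We do not rely on the general convergence theorem of [1], because the derivative in its equation (10) does not follow from its equation (9) when $\Phi^T\Phi$ is not diagonal. The following elementary case is enough for comparison.

**Proposition 1.** *Suppose all entries of $\Phi^T\Phi-I$ have modulus at most $1/(12s)$. Let $x$ have support $S$ of size $s$, with $2\lambda\le|x_i|\le3\lambda$ on $S$, and let $\|\Phi^T\varepsilon\|_\infty\le\lambda/4$. If $u(0)=0$, the output of (2) equals a minimizer of (1) with support $S$ for all $t\ge2\tau(4\lambda)^{1-\alpha}/(1-\alpha)$.*

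*Proof.* Put $\xi(u)=(I-\Phi^T\Phi)(T_\lambda(u)-x)+\Phi^T\varepsilon$, so that $\tau\dot u=-\lceil u-x-\xi(u)\rfloor^\alpha$. Consider the box given by $|u_i|\le4\lambda$ on $S$ and $|u_i|\le\lambda$ off $S$. On this box $\|\xi\|_\infty\le3\lambda/4$, and $\xi$ is $\frac1{12}$-Lipschitz in the maximum norm.

Hence the vector field points strictly inward on the boundary, and $u\mapsto x+\xi(u)$ has a fixed point $u^*$ in the box. The vector $T_\lambda(u^*)$ has support $S$ and satisfies the optimality conditions of (1). Finally, $\rho=\|u-u^*\|_\infty$ satisfies $\rho(0)\le4\lambda$ and $\tau\dot\rho\le-(11\rho/12)^\alpha$ almost everywhere. Integrating gives the claim. $\square$

### B. The Clocked Model

**Definition 1.** A *network* is a finite system of equations

$$v_k=\psi_k\Big(\sum_lA_{kl}v_l+\sum_iB_{ki}y_i+b_k\Big),$$

with real *weights* $A_{kl},B_{ki}$ and real biases $b_k$. There are two kinds of gate.

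1. A *threshold gate* has a function $\psi_k$ that is affine on each of countably many intervals, possibly points, partitioning $\mathbb R$.
2. A *power gate* has $\psi_k(z)=\lceil z\rfloor^{\alpha_k}$ with rational $\alpha_k\in(0,1)$.

Every directed cycle must contain a power gate. The *depth* is the largest number of gates on a directed path consisting of threshold gates. The output is read from $N$ threshold gates, at any real solution of the system.

Threshold gates include the identity, the ReLU, soft and hard thresholds, relays and quantizers. For a feedforward network, the depth defined here is at most the usual depth.

Fix a countable field $\mathbb K\subset\mathbb R$, for example the computable numbers. Its elements are available at no cost.

**Definition 2.** A *scheme* of depth $L$ with parameters $w_1,\dots,w_W\in\mathbb R$ is a countable family of networks of depth at most $L$. Their threshold slopes lie in $\mathbb K$, and their weights are $\mathbb K$-linear combinations of $1,w_1,\dots,w_W$.

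A family of networks *solves* a support $S$ if $D_S\neq0$ and, for every $y$ in some set of positive Lebesgue measure, one of its networks outputs a minimizer of (1) with support $S$.

**Assumption 1.** *The entries of $\Phi$ are algebraically independent over $\mathbb K$.*

This holds for almost every $\Phi$, and hence almost surely for a Gaussian dictionary.

**Theorem 1.** *Let Assumption 1 hold, and let $1+\log_2N\le s\le M/2$. A scheme of depth $L$ with $W\ge MN$ parameters satisfies*

$$L\ \ge\ \frac19\binom Ns^{\gamma MN/W} \tag{5}$$

*in each of the following cases.*

1. *It solves at least a fraction $2^{-s}$ of the supports of size $s$, and $N\ge10^4s$. Then $\gamma=1/300$.*
2. *It solves all supports of size $s$, with $s=o(M)$ and $M=o(N)$. Then $\gamma=1-o(1)$.*

**Theorem 2.** *Let Assumption 1 hold, let $1\le s\le M$, and put $\nu=\sum_{k=0}^s\binom Nk$. For every integer $\kappa\ge1$ there is a feedforward network of identity and ReLU gates, with $\kappa MN+1$ parameters and depth*

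$$O\big(\kappa MN(2s\nu)^{1/\kappa}\big),$$

*that outputs $x^*(y)$ whenever $x^*(y)$ is $s$-sparse. Its width may be exponential.*

Since $\nu\le(eN/s)^s$, the two theorems match in the regime of case 2. For fixed $\kappa$, when all supports of size $s$ occur, the least depth with $\kappa MN+1$ parameters is $\binom Ns^{(1+o(1))/\kappa}$.

**Remark 1.** The parameters may be arbitrary functions of $\Phi$ and $\lambda$, and the network may be chosen after seeing $y$. This covers stopping rules, support selection and adaptive step sizes in $\mathbb K$.

The following methods use $O(MN)$ parameters and constant depth per iteration:

- ISTA and its accelerated versions;
- ADMM with a stored $M\times M$ inverse;
- learned iterations $a^+=T_\theta(a+B(y-\Phi a))$ with a shared matrix $B$;
- explicit and implicit Runge–Kutta methods for (2) with rational $\alpha$.

Theorem 1 also applies to any combination of them.

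**Remark 2.** Take a Gaussian dictionary with $s=\lceil N^{1/4}\rceil$ and $M=\lceil N^{3/4}\rceil$. Proposition 1 applies with probability tending to one, and its inputs have nonempty interior for each support. The flow solves these inputs in a time independent of $N$. A scheme with $O(MN)$ parameters needs $\exp(\Omega(N^{1/4}\ln N))$ steps to produce the same outputs.

## III. CONVERGENCE IN FINITELY MANY STEPS

The lower bound has three ingredients. We first show that the entries of $\Phi_S^+$ are polynomials of degree at most $L$ in the parameters. We then arrange the solved supports in a triangular pattern. Finally we show that many products formed along this pattern are linearly independent, and compare their number with the number of monomials.

### A. Removing the Signed Powers

Let $A_0$ contain the weights between threshold gates, and let $B_0$ contain the weights from $y$ to threshold gates.

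**Lemma 1.** *Suppose a countable family of networks of depth at most $L$ solves $S$. For each $i\le M$ there are a network in the family and a diagonal matrix $\Lambda$ of slopes of its threshold gates such that*

$$\Phi_S^+e_i=\Pi_S\sum_{k=0}^{L-1}(\Lambda A_0)^k\Lambda B_0e_i, \tag{6}$$

*where $\Pi_S$ selects the outputs indexed by $S$.*

*Proof.* By Fubini's theorem, some line $y_0+\theta e_i$ contains uncountably many inputs on which the family is exact with support $S$. There are only countably many choices of a network, a piece for each threshold gate, and a sign vector $\sigma$. Fix a choice that occurs for infinitely many $\theta$.

Let $z_k$ denote the argument of gate $k$. Consider the following polynomial equations in $(\theta,v)$:

- the chosen affine equation at each threshold gate;
- $v_k^{2q_k}=z_k^{2p_k}$ at each power gate, where $\alpha_k=p_k/q_k$;
- $\Pi_Sv=x^{S,\sigma}(y_0+\theta e_i)$.

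By Chevalley's theorem, the projection of a complex algebraic set to a coordinate line is finite or cofinite. These equations therefore have a complex solution for all but finitely many $\theta\in\mathbb C$.

Split such a solution into threshold values $v^0$ and power values $v^1$. The matrix $\Lambda A_0$ has vanishing $L$-th power, so

$$v^0=\theta\sum_{k<L}(\Lambda A_0)^k\Lambda B_0e_i+O(1+\|v^1\|). \tag{7}$$

At a power gate, $|v_k|=|z_k|^{\alpha_k}$ holds for complex solutions too. Thus $\|v^1\|\le C(1+|\theta|+\|v^1\|)^{\bar\alpha}$, where $\bar\alpha=\max_k\alpha_k<1$. It follows that $\|v^1\|=o(|\theta|)$. Substitute (7) in the output equation, divide by $\theta$, and let $\theta\to\infty$. This gives (6). $\square$

**Remark 3.** In a Runge–Kutta discretization of (2) with rational $\alpha$ and a fixed initial state, every path from $y$ to the output crosses a power gate. The right side of (6) is then zero. Such a method solves no nonempty support, for any dictionary and any number of steps, even if it is fully implicit.

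### B. Ordering the Supports

**Lemma 2.** *Let $\mathcal F$ be a family of at least $\binom nk$ subsets of $\{1,\dots,N\}$ of size $k\ge2$, and let $1\le h\le n-k$. There are distinct indices $i_1,\dots,i_h$ such that, for each $l$, at least*

$$\Delta=\frac1N\binom{n-h}{k-1}$$

*members of $\mathcal F$ contain $i_l$ and none of $i_1,\dots,i_{l-1}$.*

*Proof.* Repeatedly delete an index that lies in the fewest remaining members, together with those members. Call a deletion heavy if it removes at least $\Delta$ members, and light otherwise. We claim that after $l\le h$ heavy and $d$ light deletions, $d<N$ and at least $\binom{n-l}k-d\Delta$ members remain.

Suppose this holds with $l<h$. Since $d\Delta<\binom{n-l-1}{k-1}$, more than $\binom{n-l-1}k$ members remain. Hence at least $n-l\ge k+1$ indices remain, so the process can continue and $d<N$ is preserved.

A light deletion clearly preserves the count. A heavy deletion removes at most a fraction $k/(n-l)$ of the members, by averaging. It preserves the count because

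$$\Big(1-\frac k{n-l}\Big)\binom{n-l}k=\binom{n-l-1}k.$$

The process therefore reaches $h$ heavy deletions, and their indices are the required ones. $\square$

### C. Linear Independence

For an index set $R$ and $j\notin R$, define

$$f_{R,j}=\frac{D_R}{D_{R\cup\{j\}}}.$$

With $S=R\cup\{j\}$, this is the entry $(G_S^{-1})_{jj}$, which equals the squared norm of row $j$ of $\Phi_S^+$.

We will use the *tower rule*. Let $F_0\supset F_1\supset\dots\supset F_h$ be fields, and let each family $E_l\subset F_{l-1}$ be linearly independent over $F_l$. Then the products $e_1\cdots e_h$ with $e_l\in E_l$ are linearly independent over $F_h$.

**Lemma 3.** *Let Assumption 1 hold, with $s\ge3$ and $h\le M-s$. Let $j,i_1,\dots,i_h$ be distinct indices. Let $\mathcal R_k$ be a family of sets of size $s-1$ that contain $i_k$ and avoid $j,i_1,\dots,i_{k-1}$. Then the products*

$$\prod_{k=1}^hf_{R_k,j},\qquad R_k\in\mathcal R_k, \tag{8}$$

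*are linearly independent over the field generated by $\mathbb K$ and the columns other than $\phi_j$.*

*Proof.* Regard the products as rational functions $P_a(\Psi,\phi)$, where $\phi$ is column $j$ and $\Psi$ denotes the other columns. By Assumption 1, a linear relation would be an identity $\sum_ac_a(\Psi)P_a(\Psi,\phi)=0$ of rational functions. It would force the determinant $\det[P_a(\Psi,\phi^b)]_{a,b}$ to vanish identically in $\Psi,\phi^1,\phi^2,\dots$. It is therefore enough to find one complex point where this determinant is defined and nonzero.

Work in $\mathbb C^h\oplus\mathbb C^{s-1}\oplus\mathbb C\subset\mathbb C^M$ with the bilinear form $u^Tv$. Set $\phi_{i_k}=(e_k,0,0)$. For every remaining index $q\ne j$, set $\phi_q=(0,\eta_q,0)$, where any $s-1$ of the vectors $\eta_q\in\mathbb R^{s-1}$ are independent. Finally take

$$\phi=(t,\ \eta,\ \sqrt{-1}\,\|t\|_2),\qquad t\in\mathbb R^h,\quad\eta\in\mathbb R^{s-1},$$

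so that $\phi^T\phi=\|\eta\|_2^2$.

For $R\in\mathcal R_k$, let $R'=R\setminus\{i_1,\dots,i_h\}$. Let $d_{R'}$ be the squared distance from $\eta$ to the span of $\{\eta_q:q\in R'\}$. Since $|R'|\le s-2$, different sets $R'$ give different spans. We can thus fix $\eta$ so that the numbers $d_{R'}$ are distinct.

We have $D_R>0$, and the Schur complement formula gives

$$f_{R,j}=\frac1{c_R-t_k^2},\qquad c_R=d_{R'}-\sum_{l>k,\ i_l\in R}t_l^2.$$

The polynomials $c_R$ with $R\in\mathcal R_k$ are distinct. By uniqueness of partial fractions in $t_k^2$, these functions $f_{R,j}$ are linearly independent over $\mathbb R(t_{k+1},\dots,t_h)$. By the tower rule, the products (8) are linearly independent over $\mathbb R$ as functions of $t$. Some choice of points $t^1,t^2,\dots$ therefore gives a nonzero determinant. $\square$

### D. The Lower Bound

*Proof of Theorem 1.* Suppose the scheme solves at least $\binom ns$ supports of size $s$. For an integer $r$ with $s\le r<n/4$, put

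$$h_1=n-4r,\qquad h_2=\min\{M-s,r\},\qquad p=h_1h_2,\qquad m=\frac1N\binom r{s-2}.$$

Apply Lemma 2 to the solved supports, obtaining $j_1,\dots,j_{h_1}$. For each $l$, take the solved supports that contain $j_l$ and avoid $j_1,\dots,j_{l-1}$, and remove $j_l$ from them. Since $2^{s-1}\ge N$, this leaves at least

$$\frac1N\binom{4r}{s-1}\ge\binom{2r}{s-1}$$

sets of size $s-1$. A second application of Lemma 2 gives $h_2$ subfamilies as in Lemma 3, each of size at least $m$. Let $E_l$ be the resulting family of products (8), with $j=j_l$.

Let $F_l$ be the field generated by $\mathbb K$ and the columns outside $\{j_1,\dots,j_l\}$. Then $E_l\subset F_{l-1}$, and $E_l$ is linearly independent over $F_l$ by Lemma 3. The tower rule yields at least $m^p$ real numbers that are linearly independent over $\mathbb K$. Each is a product of $p$ factors $f_{R,j}$ for which $R\cup\{j\}$ is solved.

By Lemma 1, each factor is a polynomial over $\mathbb K$ of degree at most $2L$ in $w_1,\dots,w_W$. All these numbers thus lie in the span of the monomials of degree at most $2Lp$. As $p\le MN\le W$,

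$$m^p\le\binom{W+2Lp}{W}\le\big(e(1+2L)\big)^W\le(9L)^W. \tag{9}$$

It remains to choose $n$ and $r$. We use $m\ge(r/s)^{s-2}2^{1-s}$ and $\binom Ns\le(eN/s)^s$.

*Case 1.* Take $n=\lfloor N/2\rfloor$, so that $\binom ns\le2^{-s}\binom Ns$, and take $r=\lfloor N/16\rfloor$. Then $h_1\ge N/5$ and $h_2\ge M/17$. The hypotheses imply $s\ge15$, and hence

$$m\ge\frac12\Big(\frac N{34s}\Big)^{s-2}\ge\Big(\frac Ns\Big)^{s/2}\ge\binom Ns^{1/3}.$$

So (9) gives (5) with $\gamma=1/255$, which is stronger than claimed.

*Case 2.* Take $n=N$ and $r=\max\{M,\lceil N/\ln(N/s)\rceil\}$. Then $r=o(N)$, so $p=(1-o(1))MN$. Both $s$ and $N/s$ tend to infinity, and therefore

$$\ln m\ge(s-2)\big(\ln(N/s)-\ln\ln(N/s)\big)-s=(1-o(1))\ln\binom Ns.$$

Again (9) gives (5). $\square$

**Remark 4.** Normalizing the columns of $\Phi$ only rescales the rows of each $\Phi_S^+$. Adjoining the reciprocal column norms to the parameters shows that Theorem 1 holds for the normalized dictionary, with $W+N$ and $L+1$ in place of $W$ and $L$.

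### E. A Matching Network

*Proof of Theorem 2.* The columns of $\Phi$ are in general position, so the minimizer is unique and its active columns are independent [7]. Thus $x^*$ is affine on finitely many closed cells covering $\mathbb R^M$, and is Lipschitz.

For each nonempty cell (4) with $|S|\le s$, let $\rho^{S,\sigma}(y)$ be the sum of the violations of its inequalities. By Hoffman's bound [8], the distance from $y$ to the cell is at most a constant times $\rho^{S,\sigma}(y)$. The Lipschitz map $x^{S,\sigma}-x^*$ vanishes on the cell. Hence some integer $H$ satisfies $\|x^{S,\sigma}-x^*\|_\infty\le H\rho^{S,\sigma}$ for all these cells. Whenever $x^*(y)$ is $s$-sparse, it follows that

$$x_i^*(y)=\min_{S,\sigma}\big(x_i^{S,\sigma}(y)+H\rho^{S,\sigma}(y)\big). \tag{10}$$

Given the affine functions in (3) and (4), formula (10) needs only identity and ReLU gates, integer weights and depth $O(s\ln N)$.

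Put $P=\prod_{1\le|S|\le s}D_S$. Each of those affine functions is a linear form in $(y,\lambda)$. Its coefficients are $1/P$ times integer polynomials in $\Phi$ of degree less than $2s\nu$. Let $\beta=\lceil(2s\nu)^{1/\kappa}\rceil$, and take the parameters

$$1/P\qquad\text{and}\qquad\Phi_{ij}^{\beta^k}\quad(0\le k<\kappa).$$

Writing exponents in base $\beta$ expresses each monomial as a product of at most $\kappa MN(\beta-1)$ parameters. A chain of identity gates applies these factors one at a time. We run all chains in parallel, add them with integer weights and multiply by $1/P$. The total depth is $O(\kappa MN\beta)$. $\square$

## IV. DISCUSSIONS

Implicit discretizations can preserve finite-time convergence for relay systems [9] and for homogeneous systems [10]. For the relay case $\alpha=0$ of (2), however, the final implicit step itself solves the optimality conditions of (1). The same is true of the equation $a=T_\lambda(a+\Phi^T(y-\Phi a))$, which has only $MN$ parameters. Both close a loop without a power gate, which Definition 1 excludes. Theorems 1 and 2 measure the cost of opening that loop.

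Learned networks for sparse recovery were introduced in [11]. The earlier lower bounds closest to ours are of three kinds.

- *Restricted architectures.* The learned iteration of [12] converges at best linearly, and one hidden ReLU layer cannot recover all sparse vectors [13].
- *Matrix–vector queries.* Linear systems require a number of products that grows with the conditioning and the accuracy [14]. Such bounds cannot exceed $N$, since $N$ products reveal the matrix.
- *Counting affine pieces* [15]. The Lasso map has at most $3^N$ pieces, so this method gives depth bounds of order at most $N$.

Theorem 1 instead uses the arithmetic of the slopes. Comparing independent products with monomials is the method of Shoup and Smolensky [16], developed further by Raz [17]. The new steps here are the removal of the power gates and the independence statement for inverse Gram matrices over an arbitrary large family of supports. The base-$\beta$ device in Theorem 2 is the classical Kronecker substitution. Exact ReLU representations of parametric quadratic programs, with size depending on the number of cells, appear in [18].

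The results have three limits. First, they concern the exact minimizer on a set of positive measure, as arises with noisy data. They do not bound the cost of approximation or of noiseless recovery. Second, a divider changes the problem: conjugate gradients terminates in $s$ iterations on a known support, and the superlinear method of [19] switches to it.

Third, Theorem 1 is exponential only when few real parameters are used. If every layer has its own real weights, it shows that polynomial depth requires $\Omega(MN\ln\binom Ns/\ln N)$ parameters, and Theorem 2 attains this order. We have not proved a superpolynomial size bound for untied networks with arbitrary real weights. The next section proves one for weights that must be written down.

## V. EXTENSION TO QUANTIZED DICTIONARIES

Let $\Phi_{ij}=2^{-b}\lfloor2^bg_{ij}\rfloor$, where the $g_{ij}$ are independent $\mathcal N(0,1/M)$ variables. Call a positive integer $Q$ a *denominator* of a network if multiplication by $Q$ turns every weight and slope into an algebraic integer. For rational weights and slopes, the product of their denominators qualifies. Writing them as fractions therefore takes at least $\log_2Q$ bits for this $Q$.

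**Theorem 3.** *Let $3\le s\le M-3$ and $X\ge101$, and put*

$$\epsilon=\frac{2X}{\binom Ns}+\frac{24}X+\frac{M^{3/2}NX}{5\cdot2^b}.$$

*With probability at least $1-2\epsilon$, every denominator $Q$ of every network that solves all supports of size $s$ satisfies $\log_2Q\ge X/5$. The depth, width and number of distinct weights are unrestricted.*

*In particular, if $b\ge\log_2\binom Ns+2\log_2N$, then $\log_2Q\ge\binom Ns/(5N)$ with probability $1-O(N^{-1/2})$.*

Up to a factor polynomial in $N$ and $b$, this is the space needed to list all the matrices $\Phi_S^+$. Divisibility arguments were used earlier to obtain logarithmic depth bounds for ReLU networks computing the maximum function [20], [21].

*Proof.* By (6), the entries of $\Phi_S^+$ are integral over $\mathbb Z[1/Q]$. So is $1/D_S=\det(\Phi_S^+\Phi_S^{+T})$. This number is rational, so it belongs to $\mathbb Z[1/Q]$. Consequently, every odd prime dividing one of the integers $2^{2bs}D_S$ divides $Q$.

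Fix a prime $q\in(X/2,X]$. Each entry of $2^b\Phi$ has a unimodal mass function bounded by $\mu=2^{-b}\sqrt{M/(2\pi)}$. The probabilities of two residue classes modulo $q$ differ by an alternating sum of a unimodal sequence, hence by at most $\mu$. The matrix $2^b\Phi\bmod q$ is therefore within total variation distance $MNq\mu/2$ of the uniform distribution. By Lemma 4 in the Appendix, the probability that $q$ divides none of the integers $2^{2bs}D_S$ is at most $\epsilon$.

The function $\vartheta(x)=\sum_{q\le x}\ln q$, summed over primes, satisfies $\vartheta(x)<1.017x$ for $x>0$ and $\vartheta(x)>0.84x$ for $x\ge101$ [22]. So the logarithms of the primes in $(X/2,X]$ sum to at least $0.33X$. By Markov's inequality, with probability at least $1-2\epsilon$, the primes dividing some $2^{2bs}D_S$ contribute at least half of this sum. Then $\ln Q\ge0.165X$, which gives $\log_2Q\ge X/5$.

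For the last assertion, take $X=\binom Ns/N$. $\square$

**Example 1.** The simulations of [1] use $N=200$, $M=100$ and $s=10$. Take $b=64$ and $X=10^{13}$, so that $\epsilon<0.025$. With probability at least $0.95$, any rational network that solves all supports of size $10$ occupies at least $2\times10^{12}$ bits. The dictionary itself occupies about $1.3\times10^6$ bits.

**Remark 5.** Theorem 3 also holds for feedforward networks with product gates and signed powers of any positive rational exponent, provided $Q$ clears the biases and the intercepts of the threshold pieces as well. This includes the componentwise powers above one used for fixed-time convergence.

To see this, fix threshold pieces and a sign vector that occur on a set of positive measure. Each gate value is a root of a monic polynomial whose coefficients are polynomials in $y$ and the earlier values. Complex solutions therefore stay bounded when $y$ does. Hence the set of $y\in\mathbb C^M$ for which the gate and output equations are solvable is closed. It is also constructible and Zariski dense, so it equals $\mathbb C^M$.

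At $y=0$ and $y=e_i$, all gate values are integral over $\mathbb Z[1/Q]$. Subtracting the two outputs shows that $\Phi_S^+e_i$ is integral too. The rest of the proof is unchanged.

## VI. CONCLUSION

The flow (2) can solve the Lasso exactly using only the entries of the dictionary. For almost every dictionary, and in the regime $1+\log_2N\le s\ll M\ll N$, a clocked network with the same components and $\kappa MN+1$ real parameters needs $\binom Ns^{(1-o(1))/\kappa}$ steps to solve all supports of size $s$. This exponent is optimal for each fixed integer $\kappa$. For finely quantized Gaussian dictionaries, an exact rational network of any depth is, with high probability, nearly as large as a table of all supports. Whether untied networks with arbitrary real weights can be exact at polynomial size remains open.

## APPENDIX

**Lemma 4.** *Let $q\ge31$ be prime, let $3\le s\le M-3$, and let $\Phi$ be uniform on $\mathbb F_q^{M\times N}$. The probability that $D_S\ne0$ for all $S$ of size $s$ is at most $2q/\binom Ns+12/q$.*

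*Proof.* Fix $j\in S$, and put $R=S\setminus\{j\}$ and $k=s-1$. Call $R$ bad if the columns of $\Phi_R$ are dependent or $G_R$ has corank at least two. Dependence has probability at most $q^{k-M}\le q^{-4}$.

There are at most $2q^{2(k-2)}$ planes in $\mathbb F_q^k$. We bound the probability that the columns are independent and a given plane lies in $\ker G_R$. After a change of basis, the plane is spanned by $e_1$ and $e_2$. The conditions $\phi_1^T\phi_1=0$, $\phi_1^T\phi_2=0$ and $\phi_2^T\phi_2=0$ contribute successive factors of at most $2/q$, $1/q$ and $2/q$. Orthogonality of the other columns to $\phi_1$ and $\phi_2$ contributes $q^{-2(k-2)}$. By a union bound, $R$ is bad with probability at most $9q^{-3}$.

Now condition on all columns except $\phi_j$. There are three cases.

- If $G_R$ is invertible, then $D_S=D_R\,\phi_j^T(I-\Phi_RG_R^{-1}\Phi_R^T)\phi_j$. This quadratic form has rank $M-s+1\ge4$. By the quadratic Gauss sum formula, it vanishes with probability within $q^{-2}$ of $1/q$.
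- If $G_R$ is singular and $R$ is not bad, then $\operatorname{adj}G_R=c\,xx^T$ with $c\neq0$ and $\Phi_Rx\ne0$. Hence $D_S=-c(\phi_j^T\Phi_Rx)^2$, which vanishes with probability $1/q$.
- If $R$ is bad, then $D_S=0$.

It follows that $\rho=\Pr(D_S=0)\ge(q-1)/q^2$. For $S'\ne S$ of size $s$, choose $j\in S\setminus S'$ to obtain

$$\Pr(D_S=D_{S'}=0)\le\rho\,\frac{q+1}{q^2}+\frac9{q^3}\le\rho^2\Big(1+\frac{12}q\Big).$$

Apply Chebyshev's inequality to the number of $S$ with $D_S=0$. The probability that this number is zero is at most $1/\big(\rho\binom Ns\big)+12/q$, and $1/\rho\le2q$. $\square$
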